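\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\err}{\Vert\mathcal{P}_{L}-\mathcal{P}_{\pi}\Vert_{\mathrm{TV}}}

\title{A Short Proof of a Corrected Error Bound\\ for Stochastic Particle Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of De Melo, Maskell, Fasiolo and Daum on stochastic particle
flow bounds the total-variation error of a Langevin sampler started at a point.
We show that the theorem is false as stated, already for a standard Gaussian
target, so it cannot be proved at full strength. We then prove the published
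inequality, with its constants unchanged, under four further hypotheses, and
show by example that none of the four can be omitted. The inequality follows
from a sharper bound, which is of first order in the step size up to a logarithm
and needs no third derivative of the potential. The proof is a single coupling.
It rests on the fact that increments of a stationary reversible process over
disjoint time intervals are negatively correlated.
\end{abstract}

\section{Introduction}

Two obstacles arise when one bounds, in total variation, the error of a Langevin
sampler that departs from a single particle:
\begin{itemize}
\item \emph{The initial law is singular}. A point mass has no density with
respect to the target, so a spectral gap estimate cannot be applied to it
directly.
\item \emph{The drift is only Lipschitz}. Comparing the whole paths of the
sampler and the diffusion gives an error of the order of the square root of the
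step size. The usual way to reach first order is a Taylor expansion, which needs
another derivative.
\end{itemize}
Dalalyan \citep{Dal} obtained explicit guarantees for strongly log-concave
targets by starting from a Gaussian and accepting the square-root rate. Building
on that work, De~Melo~\textit{et al.} \citep[Theorem~1]{SPF} stated a bound that
allows a point mass as initial law, allows a state-dependent diffusion matrix,
and is linear in the step size. They use it to tune their filter. That statement
is false, and in this article we prove it in a restricted range.

Several first-order results are now available. Altschuler \& Chewi \citep{AC3}
reach first order in relative entropy under a third-order smoothness condition.
Bencheikh \& Jourdain \citep{BJ} reach it in total variation, up to a logarithm
and on a fixed time interval, for bounded drifts whose divergence is suitably
integrable. The closest work is that of Pedrotti \& Whalley \citep{PW}, who
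prove a first-order bound in Wasserstein distance assuming only upper and lower
bounds on the Hessian. They compare the sampler with the stationary diffusion
and show that the local errors largely cancel, by solving a discrete Poisson
equation with spectral calculus. Altmeyer \& Chorowski \citep{AltCh} had
quantified the same cancellation for Riemann sums of stationary Markov
processes.

We take from \citep{PW,AltCh} the idea of using this cancellation at
stationarity. We obtain it from a classical property of reversible processes,
the convexity of the autocovariance (see Geyer \citep{Gey} for the discrete-time
analogue). To pass to total variation we add a drift that forces two processes
to meet. This device is due to Arnaudon~\textit{et al.} \citep{ATW}, and it was
developed for Markov chains and discretization errors by Altschuler \& Chewi
\citep{AC1,AC3}. Our contribution is to choose a drift that repays the local
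errors with nonnegative deterministic weights, so that every cross term can be
discarded because of its sign. The proof then needs no spectral gap, no Poisson
equation and no moment estimate for the sampler. It uses no result of
\citep{SPF} or \citep{Dal}.

The article is organized as follows. Section~\ref{sec:flow} recalls the sampler
and the published bound. In Section~\ref{sec:results} we state the corrected
theorem, the sharper bound behind it, and the resulting rules for the time
horizon and step size. Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusions} lists what remains open. The proofs of the bounds
are in Appendix~\ref{sec:proofs}.

\section{The Discretized Flow}\label{sec:flow}

Let $\Phi:\R^{n}\to\R$ be differentiable and suppose that, for constants
$0<m\le M$ and all $\x,\x'\in\R^n$,
\begin{equation}\label{eq:ass}
\Phi(\x)-\Phi(\x')-\nabla\Phi(\x')\cdot(\x-\x')\ge\frac m2|\x-\x'|^{2},
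\qquad |\nabla\Phi(\x)-\nabla\Phi(\x')|\le M|\x-\x'|,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Let $\bar\x$ be the minimizer of $\Phi$,
and let $\mathcal{P}_\pi$ be the probability measure with density
$\pi\propto e^{-\Phi}$. For a positive definite diffusion matrix $D(\x)$ with
$K=\sup_{\x}\Vert D(\x)\Vert_2$, the stochastic particle flow is
\begin{equation}\label{eq:flow}
d\x=-\tfrac12D(\x)\nabla\Phi(\x)\,d\lambda+D(\x)^{1/2}dW_\lambda .
\end{equation}
The sampler analyzed in \citep[Appendix~A.1]{SPF} is the Euler scheme
\begin{equation}\label{eq:euler}
\x_{l+1}=\x_l-\tfrac{\Delta\lambda}{2}D(\x_l)\nabla\Phi(\x_l)
+D(\x_l)^{1/2}\big(W_{(l+1)\Delta\lambda}-W_{l\Delta\lambda}\big),
\qquad \x_0=\x_\nu .
\end{equation}
Given a time horizon $T>0$, we write $L=\lceil T/\Delta\lambda\rceil$, denote
the law of $\x_L$ by $\mathcal{P}_L$, and put $r=|\x_\nu-\bar\x|$.

Theorem~1 of \citep{SPF} asserts that, whenever $\gamma\ge1$ and
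$\Delta\lambda\le(\gamma M)^{-1}$,
\begin{equation}\label{eq:claim}
\err\le A+B,
\end{equation}
where
\begin{align}
A&=\frac{(M/m)^{n/2}\,e^{-mT/2}}{2\,\Gamma_u(n/2,\,Mr^2/2)},
\qquad B=\frac{1-e^{-q}}{2},\label{eq:AB}\\
q&=\frac n2\,\frac{M^3K^4\gamma}{48(2\gamma-1)}
\Big(\frac{r^2}{n}+2T\Big)\Delta\lambda^2
+\frac{nM^2K^3T}{16}\,\Delta\lambda ,\label{eq:q}
\end{align}
and $\Gamma_u(s,x)=\Gamma(s)^{-1}\int_x^\infty t^{s-1}e^{-t}dt$.

One step is enough to refute this. Take $n=1$, $\Phi(\x)=\x^2/2$,
$D=m=M=\gamma=1$, $\x_\nu=0$ and $T=\Delta\lambda=0.01$. Then $A+B<0.5$. The
interval $[-0.3,0.3]$ has probability above $0.99$ under
$\mathcal{P}_L=\mathcal{N}(0,0.01)$ and below $0.24$ under $\mathcal{P}_\pi$, so
the left side of \eqref{eq:claim} exceeds $0.75$.

The argument in \citep{SPF} fails in at least three places. Its Lemma~3 takes
the invariant law to be $\mathcal{P}_\pi$ and the relaxation rate to be $m/2$,
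whatever $D$ is. Its Lemma~5 assigns a density with respect to $\mathcal{P}_\pi$
to a point mass. Its Lemma~8 drops the absolute value from the integral that
defines the total variation.

\section{Valid Choices of Time Horizon and Step Size}\label{sec:results}

\subsection{The Published Bound}

The inequality \eqref{eq:claim} holds unchanged in the following range.

\begin{thm}\label{thm:main}
Let $\Phi$ satisfy \eqref{eq:ass} and let $\gamma\ge1$. Suppose that
\begin{enumerate}
\item[\textup{(H1)}] $D$ does not depend on the state;
\item[\textup{(H2)}] $D\succeq\Id$;
\item[\textup{(H3)}] $(M/m)^{n}\ge100\,n$;
\item[\textup{(H4)}] $B\le1/4$.
\end{enumerate}
Then $\err\le A+B$, with $A$ and $B$ given by \eqref{eq:AB} and \eqref{eq:q}.
\end{thm}

\begin{cor}\label{cor:main}
Assume \eqref{eq:ass} and \textup{(H1)--(H3)}, and let $\gamma\ge1$ and
$\varepsilon\in(0,1/2)$. If
\begin{equation}\label{eq:criteria}
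T\ge\frac{2\log(1/\varepsilon)+n\log(M/m)-2\log\Gamma_u(n/2,Mr^2/2)}{m}
\quad\text{and}\quad q\le\log\frac1{1-\varepsilon},
\end{equation}
then $\err\le\varepsilon$.
\end{cor}

The second condition in \eqref{eq:criteria} is a quadratic inequality for
$\Delta\lambda$, and solving it gives the step-size rule of
\citep[Corollary~2]{SPF}. Thus (H4) holds automatically in the intended
application. Since $M$ is only an upper bound, (H3) can always be met by
enlarging $M$ by a factor of at most $(100n)^{1/n}$. This factor is below $2$
for $n\ge10$ and tends to $1$ with the dimension. Hypothesis (H2) fixes the unit
of time. The substantial restriction is (H1).

\subsection{A Sharper Bound}

We deduce \emph{Theorem~\ref{thm:main}} from the next result, which does not
require (H2)--(H4).

\begin{thm}\label{thm:sharp}
Let $\Phi$ satisfy \eqref{eq:ass}, let $D$ be constant with smallest eigenvalue
$K_0>0$, and put $\beta=KM$. If $\beta\Delta\lambda\le2$, then for every $T>0$
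\begin{equation}\label{eq:sharp}
\err\le\frac{\sqrt n+\sqrt m\,r}{2\sqrt{e^{K_0mT}-1}}
+\frac{\sqrt n\,\beta\Delta\lambda}{4}
\left[\frac1{\sqrt2}
+\sqrt{\frac{\beta T}{12}+\frac13\log\frac{4}{\beta\Delta\lambda}}\;\right].
\end{equation}
\end{thm}

\begin{cor}\label{cor:sharp}
With $\Phi$ and $D$ as in Theorem~\ref{thm:sharp} and $\varepsilon\in(0,1/2)$,
set
\[
T=\frac1{K_0m}\log\Big(1+\frac{(\sqrt n+\sqrt m\,r)^2}{\varepsilon^2}\Big),
\qquad \Delta\lambda=\frac{\varepsilon}{\beta\sqrt{n\beta T}} .
\]
Then $\err\le\varepsilon$ after
$L=\lceil\sqrt n\,(\beta T)^{3/2}/\varepsilon\rceil$ steps.
\end{cor}

\section{Examples}\label{sec:examples}

This section shows that \emph{Theorem~\ref{thm:main}} becomes false if any one
of its four hypotheses is deleted and the other three are kept. In every example
$D$ is the inverse Hessian of $\Phi$, the choice recommended in \citep{SPF}. We
take $\gamma=1$, $\Delta\lambda\le1/M$, and $T/\Delta\lambda$ an integer. Note
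that $B\to0$ as $\Delta\lambda\to0$ with the other parameters fixed, so (H4)
holds for all small steps.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\emph{Omitted hypothesis} & $n$ & $D=(\nabla^2\Phi)^{-1}$ & $m$ & $M$ & $\x_\nu$\\
\hline\hline
(H1) & $1$ & $1+e^{-\x^2}$ & $1/2$ & $50$ & $0$\\ \hline
(H2) & $1$ & $d\in(0,1)$ & $1/d$ & $100/d$ & $\sqrt d$\\ \hline
(H3) & large & $\Id$ & $1$ & $1$ & $0$\\ \hline
(H4) & large & $\Id$ & $1$ & $2$ & $0$\\ \hline
\end{tabular}
\end{center}
In each row $\Phi$ is determined by its Hessian and by $\Phi(0)=0$,
$\nabla\Phi(0)=0$.

\subsection{State-Dependent Diffusion, Univariate Model}

For the first row, the coefficients of \eqref{eq:flow} are globally Lipschitz.
Hence $\mathcal{P}_L$ converges weakly, as $\Delta\lambda\to0$, to the law of
the exact flow at time $T$. Suppose that \eqref{eq:claim} held for every $T$ and
all small steps. Total variation is lower semicontinuous under weak convergence,
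so the exact law would lie within $A$ of $\mathcal{P}_\pi$. Since $A\to0$ as
$T\to\infty$, the measure $\mathcal{P}_\pi$ would be invariant for
\eqref{eq:flow}. For all $f\in C_c^\infty(\R)$ we would then have
\[
0=\int D\,(f''-\Phi'f')\,\pi\,d\x=\int D\,(f'\pi)'\,d\x=-\int f'D'\pi\,d\x .
\]
This makes $D'\pi$ constant, which is impossible because $D'(0)=0\ne D'(1)$. The
flow lacks the drift correction described by Xifara~\textit{et al.} \citep{Xif}.

\subsection{Slow Diffusion, Univariate Model}

For the second row, the law of $\x_L/\sqrt d$ tends to
$\mathcal{N}(e^{-T/2},1-e^{-T})$ as $\Delta\lambda\to0$. This law gives the
positive half-line probability at least $\frac12+\frac15e^{-T/2}$, whereas the
target gives it $\frac12$. On the other hand, $A$ is a constant multiple of
$e^{-T/(2d)}$. As $d<1$, the inequality \eqref{eq:claim} fails if we take $T$
large and then $\Delta\lambda$ small.

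\subsection{Gaussian, High-Dimensional Model}

For the last two rows, $\mathcal{P}_\pi=\mathcal{N}(0,\Id)$ and
\[
\mathcal{P}_L=\mathcal{N}(0,s^2\Id),\qquad
s^2=\frac{1-(1-\Delta\lambda/2)^{2L}}{1-\Delta\lambda/4}.
\]
For fixed $s^2\ne1$, the law of large numbers for $|\x|^2/n$ shows that the
distance between $\mathcal{N}(0,s^2\Id)$ and $\mathcal{N}(0,\Id)$ tends to $1$
as $n\to\infty$.

In the third row, fix $\varepsilon\in(0,1/2)$ and $T=2\log(1/\varepsilon)$, so
that $A=\varepsilon/2$ in every dimension. As $\Delta\lambda\to0$ we have
$s^2\to1-\varepsilon^2$. Taking $n$ large and then $\Delta\lambda$ small gives
$\err>0.9$ and $B\le\varepsilon/2$. This also refutes
\citep[Corollary~2]{SPF} for every $\varepsilon\in(0,1/2)$. The two other
integration rules proposed in \citep[Section~4.5]{SPF} are exact for this model,
so they fail in the same way.

In the fourth row, (H3) holds for $n\ge10$. Fix $\Delta\lambda=1/2$. As
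$T\to\infty$ we have $s^2\to8/7$ and $A+B\to1/2$. Taking $n$ large and then $T$
large gives $\err>0.9>A+B$.

\section{Conclusions and Future Work}\label{sec:conclusions}

The error bound of \citep{SPF} does not hold in the generality in which it was
stated. It does hold under (H1)--(H4), and the published tuning rules are valid
under (H1)--(H3). For any constant diffusion matrix,
\emph{Corollary~\ref{cor:sharp}} gives a simpler rule. Its cost grows as
$\sqrt n/\varepsilon$ up to logarithms, when $KM/(K_0m)$ is fixed.

We have not optimized the constants $100$ and $1/4$, and we do not know whether
the logarithm in \eqref{eq:sharp} can be removed. A guarantee for a
state-dependent diffusion matrix would require changing the algorithm, by a
drift correction or a Metropolis step.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The Coupling}

\subsubsection*{General Assumptions}

In this subsection the hypotheses of \emph{Theorem~\ref{thm:sharp}} are in
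force. Write $h=\Delta\lambda$ and $\alpha=K_0m$. The change of variables
$z=D^{-1/2}\x$ preserves total variation. It replaces $\Phi$ by
$U(z)=\Phi(D^{1/2}z)$, which satisfies \eqref{eq:ass} with constants $\alpha$
and $\beta$. With $b=-\frac12\nabla U$ and $G(z)=z+hb(z)$, the scheme
\eqref{eq:euler} becomes
\begin{equation}\label{eq:white}
z_{l+1}=G(z_l)+\Delta W_l,\qquad z_0=D^{-1/2}\x_\nu,\qquad
\Delta W_l=W_{(l+1)h}-W_{lh}.
\end{equation}
The Hessian of $U$ exists almost everywhere and is symmetric with spectrum in
$[\alpha,\beta]$. The Lipschitz constant of $z\mapsto\theta z+hb(z)$ is
therefore at most $\max_{\alpha\le s\le\beta}|\theta-hs/2|$. Since
$\beta h\le2$, it follows that
\begin{align}
|\theta(z-z')+h(b(z)-b(z'))|&\le\theta\,|z-z'|
\qquad\text{for }\theta\ge\beta h/4,\label{eq:lip1}\\
|G(z)-G(z')|&\le e^{-\alpha h/2}|z-z'|.\label{eq:lip2}
\end{align}

We use two standard facts. First, let $X$ solve $dX_t=b(X_t)dt+dW_t$, where
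$X_0$ is independent of $W$ and has law $\mu\propto e^{-U}$. Then $X$ is
stationary, and its transition semigroup $(P_t)$ is self-adjoint on $L^2(\mu)$
\citep{BGL}.

Second, call $u$ a \emph{drift} if it is progressively measurable for the
filtration generated by $X_0$ and $W$, and if
$\Vert u\Vert^2:=\E\int_0^{Lh}|u_t|^2dt$ is finite. F\"ollmer's inequality, a
consequence of Girsanov's theorem, says that the law of $W+\int_0^\cdot u_t\,dt$
has relative entropy at most $\Vert u\Vert^2/2$ with respect to the law of $W$
\citep[Proposition~1]{Leh}. By Pinsker's inequality, every measurable function
$\Psi$ of the path then satisfies
\begin{equation}\label{eq:follmer}
\Big\Vert\operatorname{Law}\Psi\Big(W+\int_0^\cdot u_t\,dt\Big)
-\operatorname{Law}\Psi(W)\Big\Vert_{\mathrm{TV}}\le\tfrac12\Vert u\Vert .
\end{equation}

We shall find a small drift that makes the recursion \eqref{eq:white} end
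exactly at $X_{Lh}$. Define the local errors by
\[
g_t=b(X_t)-b(X_{lh})\quad\text{for }lh\le t<(l+1)h,\qquad
e_l=\int_{lh}^{(l+1)h}g_t\,dt,
\]
so that
\begin{equation}\label{eq:X}
X_{(l+1)h}=G(X_{lh})+\Delta W_l+e_l .
\end{equation}

\begin{lem}\label{lem:neg}
For $j<l$ we have $\E[e_j\cdot e_l]\le0$. Moreover,
$\E|g_t|^2\le n\beta^2(t-lh)/4$ for $lh\le t<(l+1)h$, and
$\E|e_l|^2\le v:=n\beta^2h^3/12$.
\end{lem}

\begin{proof}
Let $f:\R^n\to\R^n$ be Lipschitz and let $c(t)=\E[f(X_0)\cdot f(X_t)]$. The
function $c$ is continuous, and self-adjointness gives
\[
c(t)-2c(t+\delta)+c(t+2\delta)
=\Vert P_{t/2}f-P_{t/2+\delta}f\Vert_{L^2(\mu)}^2\ge0
\qquad(t,\delta\ge0).
\]
So $c$ is convex. For $s\le s'\le t\le t'$ it follows that
\begin{multline}\label{eq:neg}
\E\big[(f(X_{s'})-f(X_s))\cdot(f(X_{t'})-f(X_t))\big]\\
=[c(t'-s')-c(t-s')]-[c(t'-s)-c(t-s)]\le0 .
\end{multline}
Taking $f=b$ and integrating gives $\E[e_j\cdot e_l]\le0$.

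Next take $f(z)=z$ and cut $[0,t]$ into $k$ equal parts. By \eqref{eq:neg} and
stationarity,
\[
\E|X_t-X_0|^2\le k\,\E|X_{t/k}-X_0|^2
\le k\Big(\sqrt{nt/k}+\frac tk\Vert b\Vert_{L^2(\mu)}\Big)^2
\xrightarrow{k\to\infty}nt .
\]
Since $b$ is $\beta/2$-Lipschitz, the bound on $\E|g_t|^2$ follows. Finally, for
$lh\le s\le t<(l+1)h$, \eqref{eq:neg} gives $\E[g_s\cdot g_t]\le\E|g_s|^2$.
Hence $\E|e_l|^2\le\frac14n\beta^2\int_0^h\!\int_0^h\min(s,t)\,ds\,dt=v$.
\end{proof}

\begin{lem}\label{lem:track}
There is a drift $u$ such that the sequence
\begin{equation}\label{eq:Z}
Z_0=X_0,\qquad Z_{l+1}=G(Z_l)+\Delta W_l+\int_{lh}^{(l+1)h}u_t\,dt
\end{equation}
ends at $Z_L=X_{Lh}$, and
\[
\Vert u\Vert\le\frac{\sqrt n\,\beta h}{2}
\left[\frac1{\sqrt2}+\sqrt{\frac{\beta T}{12}+\frac13\log\frac4{\beta h}}\;\right].
\]
\end{lem}

\begin{proof}
We keep a balance $R_l$ of past errors and repay a fraction $\theta_l$ of it at
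each step. Put $N=4/(\beta h)\ge2$ and $\theta_l=1/\min(N,L-l)$ for
$0\le l\le L-1$, so that $\beta h/4\le\theta_l\le1$ and $\theta_{L-1}=1$. Set
\[
R_0=R_L=0,\qquad R_{l+1}=(1-\theta_l)R_l+e_l\quad(0\le l\le L-2),
\qquad Z_l=X_{lh}-R_l .
\]
For $lh\le t<(l+1)h$ define
\[
u_t=\bar u_l+g_t\,\mathbf 1_{\{l=L-1\}},\qquad
h\bar u_l=\theta_lR_l+h\big(b(X_{lh})-b(Z_l)\big).
\]
This process is adapted. Since $h\bar u_l=G(X_{lh})-G(Z_l)-(1-\theta_l)R_l$,
the recursion \eqref{eq:Z} follows from \eqref{eq:X}. By \eqref{eq:lip1},
$|h\bar u_l|\le\theta_l|R_l|$.

Let $a_l=\E|R_l|^2$. The vector $R_l$ is a combination of $e_0,\dots,e_{l-1}$
with nonnegative deterministic coefficients. So \emph{Lemma~\ref{lem:neg}} gives
$a_{l+1}\le(1-\theta_l)^2a_l+v$ for $l\le L-2$. We also have
$\theta_{l+1}(1-\theta_l)\le\theta_l$, because
$1/\theta_l-1\le1/\theta_{l+1}$. Together these give
\[
\theta_l^2a_l\le\theta_la_l-\theta_{l+1}a_{l+1}+v\,\theta_{l+1}
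\qquad(0\le l\le L-2).
\]
Summing, and using $a_0=0$ and $\theta_{L-1}=1$, we obtain
$\sum_{l=0}^{L-1}\theta_l^2a_l\le v\sum_{l=1}^{L-1}\theta_l$. As $(L-1)h\le T$,
\[
\sum_{l=1}^{L-1}\theta_l
\le\frac{L-1}{N}+\sum_{1\le j\le N}\Big(\frac1j-\frac1N\Big)
=\frac{L-1}{N}+\int_1^N\frac{\lfloor s\rfloor}{s^2}\,ds
\le\frac{\beta T}{4}+\log N .
\]
The piecewise constant part of $u$ therefore has squared norm at most
$\frac{1}{12}n\beta^2h^2(\beta T/4+\log N)$. By \emph{Lemma~\ref{lem:neg}}, the
term $g_t$ on the last interval has squared norm at most $n\beta^2h^2/8$. The
triangle inequality completes the proof.
\end{proof}

The next lemma moves the initial point. It is the known shifting argument of
\citep{ATW,AC1}, and we include its proof for completeness.

\begin{lem}\label{lem:start}
With $u$ and $Z$ as in Lemma~\ref{lem:track}, there is a drift $u'$ such that
the sequence
\[
Y_0=z_0,\qquad Y_{l+1}=G(Y_l)+\Delta W_l+\int_{lh}^{(l+1)h}(u_t+u'_t)\,dt
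\]
ends at $Y_L=Z_L$, and
$\Vert u'\Vert^2\le\alpha\,\E|X_0-z_0|^2/(e^{\alpha T}-1)$.
\end{lem}

\begin{proof}
Put $d_l=|Z_l-Y_l|$, $\rho=e^{\alpha h/2}$ and
$\Lambda=h\sum_{j=1}^L\rho^{2j}\ge(e^{\alpha T}-1)/\alpha$. For
$lh\le t<(l+1)h$, let $hu'_t$ be the projection of $G(Z_l)-G(Y_l)$ onto the
closed ball of radius $h\rho^{l+1}d_0/\Lambda$ about the origin. This process is
adapted, and \eqref{eq:lip2} gives
\[
d_{l+1}\le\max\big(0,\ \rho^{-1}d_l-h\rho^{l+1}d_0/\Lambda\big).
\]
By induction, $\rho^ld_l\le d_0\big(1-\Lambda^{-1}h\sum_{j=1}^l\rho^{2j}\big)$
for $l\le L$, so $d_L=0$. Also
$\int_0^{Lh}|u'_t|^2dt\le h\sum_{j=1}^L\rho^{2j}d_0^2/\Lambda^2=d_0^2/\Lambda$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Let $\Psi(W)$ be the output $z_L$ of \eqref{eq:white}. By
\emph{Lemmas~\ref{lem:track}} and \emph{\ref{lem:start}},
$\Psi\big(W+\int_0^\cdot(u_t+u'_t)\,dt\big)=X_{Lh}$, which has law $\mu$. So
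\eqref{eq:follmer} gives
\[
\err\le\tfrac12\Vert u'\Vert+\tfrac12\Vert u\Vert .
\]
By strong convexity and integration by parts,
$m\,\E_\pi|\x-\bar\x|^2\le\E_\pi[\nabla\Phi(\x)\cdot(\x-\bar\x)]=n$. Hence
\[
\big(\alpha\,\E|X_0-z_0|^2\big)^{1/2}
\le\big(m\,\E_\pi|\x-\x_\nu|^2\big)^{1/2}\le\sqrt n+\sqrt m\,r ,
\]
and the bounds of the two lemmas yield \eqref{eq:sharp}.
\end{proof}

\subsection{Comparison of the Constants}

\subsubsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
We may assume that $A<1$. By (H2), $K\ge K_0\ge1$. Write
\[
\tau=mT,\qquad\eta=\beta\Delta\lambda,\qquad p=\sqrt n\,\beta/m,\qquad
Q=\Gamma_u(n/2,Mr^2/2),\qquad \omega=\sqrt n\,e^{-\tau/2}/Q .
\]
By (H3), $A\ge5\omega$. Since $Q\le1$, this gives $e^\tau>25n$. By (H3) and the
inequality $e^s\ge es$, we have $p^2\ge n(100n)^{2/n}\ge2e\log(100n)$. Thus
$p\ge5.3$ and $\tau\ge3.9$ when $n\ge2$, while $p\ge100$ and $\tau\ge3.2$ when
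$n=1$. In all cases,
\begin{equation}\label{eq:p}
p\ge5,\qquad p\tau\ge20 .
\end{equation}
From \eqref{eq:q} and $K\ge1$ we get
$q\ge n\beta^2T\Delta\lambda/16=\sqrt n\,\eta\,p\tau/16$. Hypothesis (H4) says
that $q\le\log2$. Therefore $\eta<1$, and \emph{Theorem~\ref{thm:sharp}}
applies. By concavity of $1-e^{-q}$ on $[0,\log 2]$,
\begin{equation}\label{eq:B}
B\ge\frac{q}{4\log2}\ge\frac{\sqrt n\,\eta\,p\tau}{45}.
\end{equation}

For a standard Gaussian vector $\xi$ in $\R^n$, we have
$Q=\mathbb{P}(|\xi|\ge\sqrt M\,r)$. Markov's inequality gives
$\sqrt m\,r\,Q\le\E|\xi|\le\sqrt n$, so $\sqrt n+\sqrt m\,r\le2\sqrt n/Q$. Since
$e^{K_0\tau}-1\ge\frac{24}{25}e^\tau$, the first term of \eqref{eq:sharp} is at
most $1.03\,\omega$.

For the second term, use $\sqrt s\le(1+s)/2$, together with
\[
\log\frac4\eta\le\frac\tau2-4+\frac4\eta\,e^{3-\tau/2},
\]
which is the inequality $\log s\le s-1$ at $s=4e^{3-\tau/2}/\eta$. The second
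term of \eqref{eq:sharp} is then at most
\[
\frac{\sqrt n\,\eta}{24}\Big[3\sqrt2+3+\frac{\beta T}{4}+\log\frac4\eta\Big]
\le\frac{\sqrt n\,\eta}{24}\Big[\frac{13}{4}+\frac{\beta T}{4}+\frac\tau2\Big]
+\frac{e^3}{6}\sqrt n\,e^{-\tau/2}.
\]
By \eqref{eq:p} and $\beta T\le p\tau$, the last bracket is at most
$\big(\frac{13}{80}+\frac14+\frac1{10}\big)p\tau\le\frac{24}{45}\,p\tau$. By
\eqref{eq:B}, the second term is thus at most $B+3.35\,\omega$. Adding the two
estimates gives $\err\le B+5\omega\le A+B$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:main}}

\begin{proof}
The two conditions in \eqref{eq:criteria} are equivalent to $A\le\varepsilon/2$
and $B\le\varepsilon/2$. The second implies (H4), so
\emph{Theorem~\ref{thm:main}} applies.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
The first term of \eqref{eq:sharp} equals $\varepsilon/2$. Put $\sigma=\beta T$.
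Then $\sigma\ge\log(1+n/\varepsilon^2)\ge\log5$, so
$\beta\Delta\lambda=\varepsilon/\sqrt{n\sigma}<1$ and
\[
\log\frac4{\beta\Delta\lambda}
=\log4+\frac12\log\frac n{\varepsilon^2}+\frac12\log\sigma\le2\sigma .
\]
The bracket in \eqref{eq:sharp} is therefore at most
$1/\sqrt2+\sqrt{3\sigma/4}\le2\sqrt\sigma$, and the second term is at most
$\varepsilon/2$.
\end{proof}

\end{document}
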